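\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\bv}{\mathbf v}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\eps}{\varepsilon}

\title{Using Burn-in to Make Euler's Method on the Wasserstein Manifold\\ First-Order Accurate for Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Karris, Nikitopoulos, Kevrekidis, Lee, and Cloninger proved that Euler's method on the Wasserstein manifold is first-order accurate for Lipschitz vector fields.
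We extend their theorem to the sum of a Lipschitz field and the negative subdifferential of a displacement convex energy.
This class contains Fokker--Planck and porous medium equations, and Euler's method alone is known to fail on it.
We show that first-order accuracy holds, with dimension-free constants, as soon as each Euler step is preceded by an equally long period of the true dynamics.
This ratio is sharp: with any longer Euler step, the error can grow exponentially in the number of steps.
The estimate remains valid when the velocity is computed by optimal transport between two inexact snapshots.
As a consequence, we obtain an error bound for the method applied to an Euler--Maruyama simulation of $N$ interacting diffusions.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

This paper concerns the prediction of an evolving probability measure $t\mapsto\mu_t$ on $\R^d$ from short runs of a simulator.
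Karris et al.\ \cite{KNKLC} proposed to estimate the velocity $\bv$ of the measure by optimal transport and then to skip ahead by a time $H$, replacing $\mu_t$ with $(\id+H\bv)_\#\mu_t$.
Their main theorem \cite[Section 3.2]{KNKLC} treats the equation $\partial_t\mu_t+\nabla\cdot(F(t,\mu_t)\mu_t)=0$.
It gives an $O(H)$ error in the Wasserstein distance $W_2$ when $F$ is known exactly, $F$ is Lipschitz in both the position and the measure, and the characteristics have square-integrable maximal acceleration.

The Lipschitz hypothesis excludes the stochastic systems for which the method was designed.
Diffusion contributes the velocity $-\nabla\log\mu$, which is undefined at an empirical measure and is not uniformly Lipschitz even on Gaussians.
The obstruction is real: Xu and Li \cite{XL24,XL25} found Fokker--Planck equations for which the Euler iterates stay a fixed distance from the solution for all step sizes.
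Nevertheless, the experiments in \cite{KNKLC} succeed when the simulator is allowed a ``burn-in'' period after each step.
That paper leaves two problems open: to explain the effect of burn-in, and to prove an error bound for particle systems.

We address both problems for equations of the form
\begin{equation}\label{eq:main}
\partial_t\mu_t+\nabla\cdot(\bv_t\mu_t)=0,\qquad \bv_t\in\cF(t,\mu_t):=F(t,\mu_t)-\partial\phi(\mu_t),
\end{equation}
where $F$ is a Lipschitz tangent field and $\phi$ is a displacement convex energy with no smoothness assumed.
Taking $\phi$ to be the entropy adds a Laplacian to the equation of \cite{KNKLC}.
One cycle of the method is as follows:
\begin{enumerate}
\item Run the dynamics for a burn-in time $H_R$, and take a snapshot.
\item Run the dynamics for a further time $h$, and take a second snapshot.
\item Couple the snapshots optimally, and let each piece of mass continue in a straight line for a time $H$.
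\end{enumerate}
We also allow $h=0$, which means that Step 3 uses the exact velocity.
The simulated time per cycle is $\tau=H_R+h$, and the total time is $\Delta=\tau+H$.
We prove that the global error is $O(\Delta)$ whenever $H\le\tau$ and $2h\le H_R$.
The only regularity required of the solution is a finite initial speed.

\subsection{Relation to Other Time-Stepping Methods}

Explicit schemes for Lipschitz nonlocal velocities were studied earlier by Piccoli and Rossi \cite{PR13}.
Cavagnari, Savar\'e, and Sodini \cite{CSS23} replaced the Lipschitz condition by dissipativity and obtained order $1/2$ for Euler's method.
Their estimate needs the velocities to stay bounded along the scheme, which is what fails for the entropy.
Xu and Li \cite{XL25} repair Euler's method by regularizing the energy, which changes the equation.

For nonsmooth convex energies, first-order estimates are known for the \emph{implicit} Euler method, in Hilbert spaces \cite{Rul96,NSV00} and in Wasserstein space \cite[Chapter 4]{AGS08}.
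Chu and Jacobs \cite{CJ25} prove such an estimate for a trapezoidal scheme, assuming that the energy has a differentiable semiconvex lift to $L^2$; this excludes the entropy.
Gallou\"et, Natale, and Todeschi \cite{GNT24} alternate Wasserstein extrapolation with implicit steps and prove convergence without a rate.
These implicit methods require knowledge of the energy, whereas Steps 1--3 use only snapshots.
Our proof follows this line of work in its use of evolution variational inequalities.
The new ingredient is a Lyapunov function, \eqref{eq:Phi} below, that adds to the squared error the dissipation accumulated during one run of the simulator.

Alternating simulation with extrapolation is the projective integration of Gear and Kevrekidis \cite{GK03}.
Its analysis usually rests on a spectral gap or a separation of time scales \cite{GK03,GKK06}, and we assume neither.
A convergent variant for SDEs that extrapolates moments instead of measures is given in \cite{DSZ17}.

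\subsection{Major Contributions}

\begin{itemize}
\item We prove first-order accuracy for \eqref{eq:main}, with exact velocities or with inexact finite differences (Theorem \ref{thm:main}). The setting of \cite{KNKLC} is the case $\phi=0$, $H_R=h=0$.
\item For gradient flows, we obtain a bound that is uniform in time and has the best constant. We also prove convergence from arbitrary initial measures, including point masses (Corollary \ref{cor:main}).
\item We show that the condition $H\le\tau$ cannot be relaxed to $H\le c\tau$ for any $c>1$ (Theorem \ref{thm:sharp}).
\item We bound the error of the fully discrete method for interacting diffusions (Theorem \ref{thm:particles}).
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

\subsection{Optimal Transport Background}

Write $\cP_2$ for the probability measures on $\R^d$ with finite second moment.
We abbreviate
\[
W=W_2,\qquad D=\tfrac12W_2^2,\qquad m(\nu)=1+W(\nu,\delta_0),
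\]
and write $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$ for the norm and inner product of $L^2(\nu;\R^d)$.
The tangent space $T_\nu\mathbb W_2$ is the closure in that space of $\{\nabla\zeta:\zeta\in C_c^\infty(\R^d)\}$.
A locally absolutely continuous curve $\nu_t$ has an a.e.\ unique \emph{tangent field} $\bv_t\in T_{\nu_t}\mathbb W_2$ solving the continuity equation.
Conversely, a continuous curve that solves the continuity equation with $\|\bv_t\|_{\nu_t}$ locally integrable is locally absolutely continuous \cite[Theorem 8.3.1]{AGS08}.

\begin{thm}[Theorems 1.2.5 and 8.4.7, Propositions 8.4.5 and 8.4.6 in \cite{AGS08}]\label{thm:AGS}
Let $\nu_t$ be locally absolutely continuous with tangent field $\bv_t$.
\begin{enumerate}
\item[(i)] For a.e.\ $t$, the metric derivative of $\nu$ equals $\|\bv_t\|_{\nu_t}$, and any optimal couplings $(X,Y_r)$ of $\nu_t$ and $\nu_{t+r}$ satisfy $\E|(Y_r-X)/r-\bv_t(X)|^2\to0$ as $r\to0$.
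\item[(ii)] Given $\sigma\in\cP_2$, for a.e.\ $t$ we have $\frac d{dt}D(\nu_t,\sigma)=\int\langle\bv_t(x),x-y\rangle\,d\gamma$ for every optimal coupling $\gamma$ of $\nu_t$ and $\sigma$.
\item[(iii)] If $\phi$ is lower semicontinuous and $l(\nu)=\sup_{\sigma\ne\nu}(\phi(\nu)-\phi(\sigma))^+/W(\nu,\sigma)$, then $|\phi(\nu_t)-\phi(\nu_s)|\le\int_s^tl(\nu_r)\|\bv_r\|_{\nu_r}\,dr$ for $s<t$.
\end{enumerate}
\end{thm}

\subsection{Lipschitz Fields and Convex Energies}

Let $\phi:\cP_2\to(-\infty,\infty]$ be proper and lower semicontinuous.
Convexity enters only through the following global notion of subgradient.

\begin{defn}
If $\phi(\nu)<\infty$, then $\partial\phi(\nu)$ consists of the $\xi\in L^2(\nu;\R^d)$ such that, for every $\sigma\in\cP_2$, some optimal coupling $\gamma$ of $\nu$ and $\sigma$ satisfies
\[
\phi(\sigma)\ge\phi(\nu)+\int\langle\xi(x),y-x\rangle\,d\gamma(x,y).
\]
Otherwise $\partial\phi(\nu)=\emptyset$.
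A \emph{solution} of \eqref{eq:main} on $[a,\infty)$ is a continuous curve in $\cP_2$ that is locally absolutely continuous on $(a,\infty)$, has locally square-integrable speed there, and has tangent field $\bv_t\in\cF(t,\nu_t)$ for a.e.\ $t$.
\end{defn}

Our standing assumptions are the following.
\begin{enumerate}
\item[(A1)] For $t\ge0$ and $\nu\in\cP_2$, the map $F(t,\nu):\R^d\to\R^d$ is $L$-Lipschitz and lies in $T_\nu\mathbb W_2$. Moreover, $F$ is jointly Borel and
\[
\|F(t,\nu)-F(s,\sigma)\|_\nu\le L\big(|t-s|\,m(\nu)+W(\nu,\sigma)\big).
\]
\item[(A2)] There is a solution starting from every measure in $\cP_2$ at every time $a\ge0$.
\item[(A3)] (Needed only if $h=0$.) The function $(t,\nu)\mapsto\inf\{\|\bv\|_\nu:\bv\in\cF(t,\nu)\}$ is lower semicontinuous, and the infimum is attained when it is finite.
\end{enumerate}
For $s=t$, the conditions in (A1) are the tangency and Lipschitz hypotheses of \cite{KNKLC}.
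Assumption (A2) says that the dynamics can be restarted after an Euler step.

\begin{ex}[Lipschitz equations]\label{ex:lip}
By (A1), the map $\widetilde F(t,X)=F(t,\Law X)(X)$ on square-integrable random vectors satisfies
\begin{equation}\label{eq:lift}
\|\widetilde F(t,X)-\widetilde F(s,Y)\|_{L^2}\le L|t-s|\,m(\Law X)+2L\|X-Y\|_{L^2}.
\end{equation}
If $\phi=0$, the laws of the solutions of $X'=\widetilde F(t,X)$ give (A2).
Testing with $\sigma=(\id\pm r\nabla\zeta)_\#\nu$ for small $r$ shows that subgradients are orthogonal to $T_\nu\mathbb W_2$.
Hence $F(t,\nu)$ is the element of least norm in $\cF(t,\nu)$, and (A3) holds.
In the same way, if $\phi(\nu)=\int U\,d\nu$ with $U$ convex and $\nabla U$ Lipschitz, then (A2) and (A3) hold and the element of least norm is $F(t,\nu)-\nabla U$.
\end{ex}

\begin{ex}[Gradient flows]
Let $\phi$ be convex along generalized geodesics, with dense domain.
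Let $F(\nu)=-\nabla U-\nabla Z*\nu$, where $\nabla U$ and $\nabla Z$ are Lipschitz and $Z$ is even.
Then (A1) holds, and (A2) follows from \cite[Theorem 11.2.1]{AGS08}.
This covers porous medium equations and convex confining or interaction potentials with non-Lipschitz gradients.
Whenever a geodesically convex $\phi$ is finite only on measures with densities, (A3) follows from the weak closedness of $\partial\phi$ \cite[Lemma 10.1.3]{AGS08}.
\end{ex}

\begin{ex}[Interacting diffusions]\label{ex:mckean}
Let $\phi=\kappa\Ent$, where $\kappa>0$ and $\Ent(\nu)=\int\nu\log\nu$, and let $F$ be any field satisfying (A1).
By \eqref{eq:lift} and Picard iteration,
\begin{equation}\label{eq:sde}
dX_t=F(t,\Law X_t)(X_t)\,dt+\sqrt{2\kappa}\,dB_t
\end{equation}
has a solution for every initial law $\nu_a\in\cP_2$.
By Girsanov's theorem, $\nu_t=\Law X_t$ has finite relative entropy with respect to the bounded density $\nu_a*\mathcal N(0,2\kappa(t-a)I)$.
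Thus $\Ent(\nu_t)<\infty$ for $t>a$.
A solution of the Fokker--Planck equation with finite initial entropy, locally bounded second moments, and square-integrable drift has time-integrable Fisher information \cite[Theorem 7.4.1]{BKRS15}.
When the Fisher information is finite, $\nabla\log\nu$ is tangent and belongs to $\partial\Ent(\nu)$ \cite[Section 10.4]{AGS08}.
So $\nu_t$ is a solution, with $\bv_t=F(t,\nu_t)-\kappa\nabla\log\nu_t$, and (A1)--(A3) all hold.
\end{ex}

\subsection{Estimates for Solutions}

Near a given time and measure, we can absorb $F$ into the energy.

\begin{lem}\label{lem:freeze}
Given $(t_*,\sigma_*)$, there is a function $V$ with $L$-Lipschitz gradient such that
\begin{equation}\label{eq:eta}
\|F(t,\nu)+\nabla V\|_\nu\le\eta(t,\nu):=L\big(|t-t_*|\,m(\nu)+W(\nu,\sigma_*)\big)\quad\text{for all }t,\nu.
\end{equation}
Set $\psi(\nu)=\phi(\nu)+\int V\,d\nu$.
For every $\bv\in\cF(t,\nu)$ and $\sigma\in\cP_2$, some optimal coupling $\gamma$ of $\nu$ and $\sigma$ satisfies
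\begin{equation}\label{eq:key}
\int\langle\bv(x),x-y\rangle\,d\gamma\le\psi(\sigma)-\psi(\nu)+\eta(t,\nu)W(\nu,\sigma)+LD(\nu,\sigma).
\end{equation}
In particular,
\begin{equation}\label{eq:slope}
\psi(\nu)-\psi(\sigma)\le\big(\|\bv\|_\nu+\eta(t,\nu)\big)W(\nu,\sigma)+LD(\nu,\sigma).
\end{equation}
\end{lem}

We say that $V$, $\psi$, and $\eta$ are \emph{frozen at} $(t_*,\sigma_*)$.

\begin{proof}
The measure $\sigma_r=\sigma_**\mathcal N(0,rI)$ has a positive continuous density.
Hence $F(t_*,\sigma_r)$ is an $L^2_{\rm loc}$ limit of gradients, and it equals $-\nabla V_r$ for some $V_r$.
By (A1), $V_r$ satisfies \eqref{eq:eta} with $\sigma_r$ in place of $\sigma_*$.
Taking $\nu=\delta_0$ shows that $\nabla V_r(0)$ stays bounded as $r\to0$.
The Arzel\`a--Ascoli theorem gives a locally uniform subsequential limit $\nabla V$, and Fatou's lemma gives \eqref{eq:eta}.

Now write $\bv=-\xi-\nabla V+(F(t,\nu)+\nabla V)$ with $\xi\in\partial\phi(\nu)$.
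To the three terms apply, respectively, the subgradient inequality, the bound $\langle\nabla V(x),y-x\rangle\le V(y)-V(x)+\frac L2|y-x|^2$, and \eqref{eq:eta}.
This proves \eqref{eq:key}, and \eqref{eq:slope} follows by Cauchy--Schwarz.
\end{proof}

For a solution $\nu$ on $[a,\infty)$, let $g(t)=\|\bv_t\|_{\nu_t}$ be its speed.
Call $t>a$ \emph{regular} if the metric derivative at $t$ exists and equals $g(t)$, and $\bv_t\in\cF(t,\nu_t)$.
Almost every time is regular.
For $F=0$, the next estimates are standard \cite{AGS08,MS20}.

\begin{lem}\label{lem:sol}
Let $\nu$ be a solution on $[a,\infty)$.
\begin{enumerate}
\item[(i)] Freeze $\psi$ at any point, and write $f(t)=\psi(\nu_t)$ and $\eta=\eta(t,\nu_t)$. Then $f$ is locally absolutely continuous on $(a,\infty)$, and $|f'+g^2|\le\eta g$ a.e. If $a\le r<r'$ and $\phi(\sigma)<\infty$, then
\begin{align}
D(\nu_{r'},\sigma)-D(\nu_r,\sigma)&\le\int_r^{r'}\big(\psi(\sigma)-f(t)\big)\,dt+J\label{eq:evi}\\
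&\le(r'-r)\big(\psi(\sigma)-f(r')\big)-\int_r^{r'}(t-r)(g^2-\eta g)\,dt+J,\label{eq:evi2}
\end{align}
where $J=\int_r^{r'}\big(\eta W(\nu_t,\sigma)+LD(\nu_t,\sigma)\big)dt$. In particular, $\int_a^{r'}(t-a)g^2\,dt<\infty$.
\item[(ii)] If $\widetilde\nu$ is a solution on $[b,\infty)$, then for $s\ge0$,
\[
W(\nu_{a+s},\widetilde\nu_{b+s})\le e^{2Ls}\Big(W(\nu_a,\widetilde\nu_b)+L|a-b|\int_0^sm(\nu_{a+r})\,dr\Big).
\]
In particular, solutions are unique.
\item[(iii)] For regular times $t\le t'$, we have $g(t')\le e^{2L(t'-t)}\big(g(t)+L\int_t^{t'}m(\nu_r)\,dr\big)$.
\item[(iv)] If $\bv^0\in\cF(a,\nu_a)$, then (iii) also holds for $t=a$, with $\|\bv^0\|_{\nu_a}$ in place of $g(a)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Put $\xi_t=F(t,\nu_t)-\bv_t$.
Since $l(\nu_t)\le\|\xi_t\|_{\nu_t}$ is locally square-integrable, Theorem \ref{thm:AGS}(iii) gives local absolute continuity.
By Theorem \ref{thm:AGS}(i), for a.e.\ $t$ we have $\phi(\nu_{t+r})-\phi(\nu_t)\ge r\langle\xi_t,\bv_t\rangle_{\nu_t}+o(r)$ for both signs of $r$.
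Therefore
\[
f'=\langle\xi_t+\nabla V,\bv_t\rangle_{\nu_t}=-g^2+\langle F(t,\nu_t)+\nabla V,\bv_t\rangle_{\nu_t}\quad\text{a.e.}
\]
For $r>a$, inequality \eqref{eq:evi} follows from \eqref{eq:key} and Theorem \ref{thm:AGS}(ii), and \eqref{eq:evi2} follows by integration by parts.
We may let $r\downarrow a$ by monotone convergence and Fatou's lemma, because $f$ and $g^2-\eta g$ are bounded below on $(a,r']$.

(ii) The integrands in \eqref{eq:evi} are continuous on $(a,\infty)$, so they bound the upper one-sided derivatives of $D(\nu_t,\sigma)$ at every $t>a$.
Let $w(s)=W(\nu_{a+s},\widetilde\nu_{b+s})$.
By \cite[Lemma 4.3.4]{AGS08}, for a.e.\ $s$, the derivative of $w^2/2$ is at most the upper left derivative in the first argument plus the upper right derivative in the second.
At such an $s$, freeze $\psi$ at $(b+s,\widetilde\nu_{b+s})$ and add the two bounds.
The energies cancel, leaving $(w^2/2)'\le2Lw^2+L|a-b|\,m(\nu_{a+s})\,w$.
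Now apply Gr\"onwall's inequality.

(iii) Apply (ii) to the restrictions of $\nu$ to $[t,\infty)$ and $[t+r,\infty)$, divide by $r$, and let $r\downarrow0$.

(iv) Freeze at $(a,\nu_a)$ and let $w(t)=W(\nu_t,\nu_a)$.
Combining \eqref{eq:evi} for $\sigma=\nu_a$ with \eqref{eq:slope} at $\nu_a$ gives $w'\le\|\bv^0\|_{\nu_a}+L(t-a)m(\nu_t)+2Lw$.
Hence $w(a+r)\le r\|\bv^0\|_{\nu_a}+o(r)$, and the proof of (iii) applies.
\end{proof}

\section{Euler-type Methods with Burn-in}\label{sec:euler}

\subsection{Motivation from Euclidean Space}

Let $U$ be smooth and convex on $\R^d$.
Follow $x'=-\nabla U(x)$ from $x$ for a time $\tau$ to reach $y$, and set $x_+=y-H\nabla U(y)$.
For every $z$,
\begin{align*}
\tfrac12|y-z|^2-\tfrac12|x-z|^2&\le\tau\big(U(z)-U(y)\big)-\tfrac12\tau^2|\nabla U(y)|^2,\\
\tfrac12|x_+-z|^2-\tfrac12|y-z|^2&\le H\big(U(z)-U(y)\big)+\tfrac12H^2|\nabla U(y)|^2.
\end{align*}
The first line is the classical smoothing estimate for convex gradient flows (see \cite{Bre73,MS20}), and the second is convexity.
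If $H\le\tau$, the gradient term in the first line absorbs the one in the second, however large the Hessian of $U$ is.
A similar cancellation explains why the proximal point method can be over-relaxed by a factor of up to two \cite{EB92}.
This suggests stability.
To get first-order accuracy, we will take $z$ to be the true solution at the midpoint of a cycle and use the entire surplus $\frac12(\tau^2-H^2)|\nabla U(y)|^2$.

\subsection{First-Order Accuracy on the Wasserstein Manifold}

Fix $H>0$ and $H_R,h\ge0$, and set
\[
\tau=H_R+h,\qquad\Delta=\tau+H,\qquad t_n=n\Delta.
\]
Given $\mu_{(n)}\in\cP_2$, let $\nu^n_s$ be the value at time $t_n+s$ of the solution that starts from $\mu_{(n)}$ at time $t_n$.
The exact snapshots are $\rho_n^-=\nu^n_{H_R}$ and $\rho_n=\nu^n_\tau$.

If $h=0$, let $\bv$ be an element of least norm in $\cF(t_n+\tau,\rho_n)$, and define
\begin{equation}\label{eq:exact}
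\mu_{(n+1)}=(\id+H\bv)_\#\rho_n,\qquad\eps_n=0.
\end{equation}
The proof below shows that such an element exists.
If $h>0$, we are given arbitrary approximations $\hat\rho_n^-,\hat\rho_n\in\cP_2$ of the snapshots.
Take any optimal coupling $(Y^-,Y)$ of them, and define
\begin{equation}\label{eq:fd}
\mu_{(n+1)}=\Law\Big(Y+\frac Hh(Y-Y^-)\Big),\qquad
\eps_n=\frac\Delta h\max\big\{W(\hat\rho_n^-,\rho_n^-),\,W(\hat\rho_n,\rho_n)\big\}.
\end{equation}
When the coupling is induced by a map, this is the finite-difference step of \cite[Section 3.3]{KNKLC}, taken from $\hat\rho_n^-$ with length $H+h$.

\begin{thm}\label{thm:main}
Assume (A1) and (A2), and also (A3) if $h=0$.
Let $\mu$ be a solution on $[0,\infty)$, suppose there is some $\bv^0\in\cF(0,\mu_0)$, and set $K=m(\mu_0)+\|\bv^0\|_{\mu_0}$.
Suppose that $\Delta\le1$, that $L\Delta\le\frac12$, and that either
\begin{enumerate}
\item[(a)] $H\le\tau$ and $2h\le H_R$, or
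\item[(b)] $\phi=0$.
\end{enumerate}
Then for every $\mu_{(0)}\in\cP_2$ and every $n$ with $t_n\le T$,
\begin{equation}\label{eq:bound}
W(\mu_{(n)},\mu_{t_n})\le C\Big(W(\mu_{(0)},\mu_0)+K\Delta+\sum_{k<n}\eps_k\Big),
\end{equation}
where $C$ depends only on $L$ and $T$.
\end{thm}

We prove the theorem in the remainder of this subsection, where $C$ always denotes a constant depending only on $L$ and $T$.
Lemma \ref{lem:sol}(iv) and Gr\"onwall's inequality show that
\begin{equation}\label{eq:true}
m(\mu_t)\ \text{and the speed of }\mu\text{ are at most }CK\text{ on }[0,T+1].
\end{equation}

The first lemma expresses the nonnegative curvature of Wasserstein space \cite[Section 7.3]{AGS08}.
The Euclidean identity behind it also underlies the metric extrapolation of \cite{GNT24}.

\begin{lem}\label{lem:extrap}
Let $(Y^-,Y)$ be an optimal coupling of $\rho^-$ and $\rho$, let $\theta\ge0$, and let $\rho^+=\Law(Y+\theta(Y-Y^-))$. For every $\sigma\in\cP_2$,
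\[
D(\rho^+,\sigma)\le(1+\theta)D(\rho,\sigma)-\theta D(\rho^-,\sigma)+\theta(1+\theta)D(\rho^-,\rho).
\]
\end{lem}

\begin{proof}
By the gluing lemma, we may add a variable $Z\sim\sigma$ that is optimally coupled to $Y$. Take expectations in
\[
|Y+\theta(Y-Y^-)-Z|^2=(1+\theta)|Y-Z|^2-\theta|Y^--Z|^2+\theta(1+\theta)|Y-Y^-|^2,
\]
and use $\E|Y^--Z|^2\ge W(\rho^-,\sigma)^2$.
\end{proof}

The second lemma is where the condition $2h\le H_R$ is used.

\begin{lem}\label{lem:weights}
Let $0<h\le\tau/3$ and $0\le H\le\tau$. If $q\ge0$ is nonincreasing on $(0,\tau)$, then
\[
\int_0^\tau s\,q^2\,ds+\frac Hh\int_{\tau-h}^\tau(s-\tau+h)\,q^2\,ds\ge\frac{\tau^2+Hh}{2h}\int_{\tau-h}^\tau q^2\,ds.
\]
\end{lem}

\begin{proof}
By the layer-cake formula, it suffices to take $q^2=\mathbf 1_{(0,\tau-h+r)}$ with $r\le h$.
The case $r\le0$ is trivial. For $0\le r\le h$, the claim is that
\[
P(r):=(\tau-h+r)^2+\frac Hhr^2-\frac{\tau^2+Hh}{h}\,r\ge0.
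\]
This holds because $P$ is convex, $P(h)=0$, and $P'(h)=2\tau+H-\tau^2/h\le0$.
\end{proof}

Let $s_n=t_n+\tau$, and let $g_n(s)$ be the speed of $\nu^n_s$. Our Lyapunov function is
\begin{equation}\label{eq:Phi}
\Phi_n=D(\rho_n,\mu_{s_n})+A_n,\qquad A_n=\int_0^\tau s\,g_n(s)^2\,ds.
\end{equation}
It is finite by Lemma \ref{lem:sol}(i), even if $\phi(\mu_{(n)})=\infty$.

\begin{prop}\label{prop:step}
In case (a), let $t_{n+1}\le T$ and $\omega=(\Phi_n+K^2\Delta^2)^{1/2}+\eps_n$. Then
\[
W(\mu_{(n+1)},\mu_{t_{n+1}})\le C\omega\qquad\text{and}\qquad\Phi_{n+1}\le\Phi_n+C(L\Delta\omega+\eps_n)\,\omega.
\]
\end{prop}

\begin{proof}
Throughout, $R$ denotes a quantity bounded by $C(L\Delta\omega+\eps_n)\omega$.
Note that $\tau\le\Delta\le2\tau$ and $h\le\tau/3$.

\emph{Step 1: the speed is almost monotone.}
We have
\[
\int_0^\tau W(\nu_s^n,\rho_n)\,ds\le\int_0^\tau s\,g_n(s)\,ds\le\tau\sqrt{A_n}.
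\]
For $s\in[\tau,2\tau]$, Lemma \ref{lem:sol}(ii) gives $W(\nu^n_s,\mu_{t_n+s})\le C\omega$.
With \eqref{eq:true}, these bounds yield
\begin{equation}\label{eq:moment}
\int_0^{2\tau}m(\nu_s^n)\,ds\le C\Delta(K+\omega)\le C\omega.
\end{equation}
Let $q(s)$ be the infimum of $g_n$ over the regular times in $(0,s]$.
Then $q$ is nonincreasing and $q\le g_n$ a.e., so $\frac12s^2q(s)^2\le A_n$ for $s\le\tau$.
Hence $\Delta q(s)\le C\omega$ for $s\ge\tau/2$.
By Lemma \ref{lem:sol}(iii) and \eqref{eq:moment},
\begin{equation}\label{eq:speed}
g_n(s)\le e^{4L\tau}\big(q(s)+CL\omega\big)\le q(s)+CL\omega\quad\text{for regular }s\in[\tau/2,2\tau].
\end{equation}
Define $G\ge0$ by $G^2=\frac1h\int_{H_R}^\tau q^2\,ds$ if $h>0$, and by $G=q(\tau-)$ if $h=0$.
In both cases $G\ge q(\tau-)$.
Put $G'=G+CL\omega$, with the constant from \eqref{eq:speed}. Then
\begin{equation}\label{eq:G}
\Delta G'\le C\omega,\qquad W(\rho_n^-,\rho_n)\le hG',\qquad\limsup_{s\uparrow\tau}g_n(s)\le G',\qquad g_n\le G'\text{ on }[\tau,2\tau],
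\end{equation}
where $g_n$ is evaluated at regular times only.
If $h=0$, then (A3) shows that the field $\bv$ in \eqref{eq:exact} exists and that $\|\bv\|_{\rho_n}\le G'$.

\emph{Step 2: distances.}
From \eqref{eq:G} and the definition of the scheme,
\[
W(\mu_{(n+1)},\rho_n)\le HG'+2\eps_n.
\]
Together with \eqref{eq:true}, this proves the first assertion.
Next, apply Lemma \ref{lem:sol}(ii) to $s\mapsto\nu^n_{\tau+s}$ and $s\mapsto\nu^{n+1}_s$, whose starting times differ by $H$. We get
\begin{equation}\label{eq:jump}
\begin{split}
W(\rho_n,\rho_{n+1})&\le W(\rho_n,\nu^n_{2\tau})+W(\nu^n_{2\tau},\rho_{n+1})\\
&\le\tau G'+e^{2L\tau}\big(HG'+2\eps_n+CLH\omega\big)\le\Delta G+C(L\Delta\omega+\eps_n).
\end{split}
\end{equation}

Set $\bar t=s_n+\Delta/2$ and $\sigma=\mu_{\bar t}$, and freeze $\psi$ at $(\bar t,\sigma)$.
Consider the three arcs
\[
\nu^n_s\quad(H_R\le s\le\tau),\qquad\nu^{n+1}_s\quad(0\le s\le\tau),\qquad\mu_t\quad(s_n\le t\le s_{n+1}).
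\]
They lie within $C\omega$ of $\sigma$; for the second arc, use the first assertion and Lemma \ref{lem:sol}(ii).
Their times lie within $\Delta$ of $\bar t$.
Thus $\eta\le CL\omega$ on all three arcs.
In particular, $J\le R$ whenever \eqref{eq:evi} or \eqref{eq:evi2} is applied on one of these arcs with a test measure on one of them.

Apply \eqref{eq:slope} at $\nu^n_s$ and let $s\uparrow\tau$ through regular times. This gives
\[
\psi(\rho_n)-\psi(\rho_{n+1})\le(G+CL\omega)\,W(\rho_n,\rho_{n+1})+CL\omega^2.
\]
Since $0\le\tau-H\le\Delta$, it follows from \eqref{eq:jump} that
\begin{equation}\label{eq:drop}
\frac{\tau-H}2\big(\psi(\rho_n)-\psi(\rho_{n+1})\big)\le\frac{\tau^2-H^2}2\,G^2+R.
\end{equation}

\emph{Step 3: the Euler step.} We claim that
\begin{equation}\label{eq:one}
D(\mu_{(n+1)},\sigma)-D(\rho_n,\sigma)\le H\big(\psi(\sigma)-\psi(\rho_n)\big)+A_n-\frac{\tau^2-H^2}2\,G^2+R.
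\end{equation}
If $h=0$, integrate $\frac12|x+H\bv(x)-y|^2$ against the coupling in \eqref{eq:key}.
This bounds the left side by $H(\psi(\sigma)-\psi(\rho_n))+\frac12H^2G^2+R$.
The claim follows because $A_n\ge\frac12\tau^2G^2$.

If $h>0$, apply Lemma \ref{lem:extrap} to $\hat\rho_n^-$ and $\hat\rho_n$ with $\theta=H/h$.
These measures lie within $h\eps_n/\Delta$ of the exact snapshots, and $1+\theta\le\Delta/h$.
Replacing them by the exact snapshots in the first two terms therefore costs at most $C\eps_n\omega$.
The third term is at most $\frac12H(H+h)(G'+2\eps_n/\Delta)^2$. Hence
\[
D(\mu_{(n+1)},\sigma)-D(\rho_n,\sigma)\le\frac Hh\big(D(\rho_n,\sigma)-D(\rho_n^-,\sigma)\big)+\frac{H(H+h)}2\,G^2+R.
\]
On $[H_R,\tau]$ we have $q\le g_n\le C\omega/\Delta$ a.e. So \eqref{eq:evi2} bounds the first term on the right by
\[
H\big(\psi(\sigma)-\psi(\rho_n)\big)-\frac Hh\int_{H_R}^\tau(s-H_R)\,q^2\,ds+R.
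\]
By Lemma \ref{lem:weights}, the middle term, with its sign, is at most $A_n-\frac12(\tau^2+Hh)G^2$.
This proves \eqref{eq:one}.

\emph{Step 4: the next run and the true solution.}
Apply \eqref{eq:evi2} to $\nu^{n+1}$ on $[0,\tau]$, and use $\int_0^\tau s\,g_{n+1}\,ds\le\tau\sqrt{A_{n+1}}$:
\begin{equation}\label{eq:two}
D(\rho_{n+1},\sigma)-D(\mu_{(n+1)},\sigma)\le\tau\big(\psi(\sigma)-\psi(\rho_{n+1})\big)-A_{n+1}+CL\Delta\omega\sqrt{A_{n+1}}+R.
\end{equation}
Let $f(t)=\psi(\mu_t)$.
Apply \eqref{eq:evi} to $\mu$ on the two halves of $[s_n,s_{n+1}]$, with test measures $\rho_n$ and $\rho_{n+1}$:
\begin{align}
D(\rho_n,\sigma)-D(\rho_n,\mu_{s_n})&\le\frac\Delta2\psi(\rho_n)-\int_{s_n}^{\bar t}f\,dt+R,\label{eq:three}\\
D(\rho_{n+1},\mu_{s_{n+1}})-D(\rho_{n+1},\sigma)&\le\frac\Delta2\psi(\rho_{n+1})-\int_{\bar t}^{s_{n+1}}f\,dt+R.\label{eq:four}
\end{align}
The function $f$ is almost convex.
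Indeed, let $g$ be the speed of $\mu$, and note that $\eta\le CL\Delta K$ along this arc.
Lemma \ref{lem:sol}(i) and (iii) and \eqref{eq:true} give, for a.e.\ $r\in(0,\Delta/2)$,
\[
f'(\bar t+r)-f'(\bar t-r)\ge g(\bar t-r)^2-g(\bar t+r)^2-CL\Delta K^2\ge-CL\Delta K^2.
\]
Integrating twice in $r$, we obtain
\begin{equation}\label{eq:midpoint}
\Delta\,\psi(\sigma)-\int_{s_n}^{s_{n+1}}f\,dt\le CL\Delta^3K^2\le R.
\end{equation}

\emph{Step 5: summation.}
Add \eqref{eq:one}, \eqref{eq:two}, \eqref{eq:three}, and \eqref{eq:four}. The distances telescope, and
\begin{align*}
\Phi_{n+1}-\Phi_n\le{}&\Big[\frac{\tau-H}2\big(\psi(\rho_n)-\psi(\rho_{n+1})\big)-\frac{\tau^2-H^2}2\,G^2\Big]\\
&+\Big[\Delta\,\psi(\sigma)-\int_{s_n}^{s_{n+1}}f\,dt\Big]+CL\Delta\omega\sqrt{\Phi_{n+1}}+R.
\end{align*}
Both brackets are at most $R$, by \eqref{eq:drop} and \eqref{eq:midpoint}.
In particular, $\Phi_{n+1}\le C\omega^2+C\omega\sqrt{\Phi_{n+1}}$, so $\sqrt{\Phi_{n+1}}\le C\omega$.
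The remaining term is therefore also at most $R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Case (a).}
Let $e_n=(\Phi_n+K^2\Delta^2)^{1/2}$. Proposition \ref{prop:step} gives
\[
e_{n+1}^2\le(1+C\Delta)e_n^2+C\eps_ne_n+C\eps_n^2,
\]
so $e_{n+1}\le(1+C\Delta)e_n+C\eps_n$.
Thus $e_n\le C(e_0+\sum_{k<n}\eps_k)$.

To bound $e_0$, let $\omega_0=W(\mu_{(0)},\mu_0)+K\Delta$, and freeze $\psi$ at $(\tau,\mu_\tau)$.
By Lemma \ref{lem:sol}(ii) and \eqref{eq:true}, $\nu^0_s$ stays within $C\omega_0$ of $\mu_\tau$ for $s\le\tau$, and $\eta\le C\omega_0$ there.
So \eqref{eq:evi2} gives
\[
\Phi_0\le\tau\big(\psi(\mu_\tau)-\psi(\rho_0)\big)+C\omega_0^2+C\omega_0\sqrt{\Phi_0}.
\]
Applying \eqref{eq:slope} at $\mu_t$ for regular $t\to\tau$ bounds the first term by $C\omega_0^2$.
Hence $e_0\le C\omega_0$.
The first assertion of Proposition \ref{prop:step} now yields \eqref{eq:bound}.

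\emph{Case (b).}
Let $w_n=W(\mu_{(n)},\mu_{t_n})$.
Freeze $V$ at $(t_n+H_R,\rho_n^-)$, so that $F(t_n+H_R,\rho_n^-)=-\nabla V$ holds $\rho_n^-$-a.e., and put $S_s=\id-s\nabla V$.
The curve $\nu^n$ is the law of a solution of $X'=\widetilde F(t,X)$.
By Lemma \ref{lem:sol}(ii), \eqref{eq:lift}, and \eqref{eq:true}, both $m(\nu^n_s)$ and $\|X'\|_{L^2}$ are at most $C(K+w_n)$ for $s\le\Delta$.
Using \eqref{eq:lift} again,
\begin{equation}\label{eq:local}
W\big(\nu^n_{H_R+s},(S_s)_\#\rho_n^-\big)\le Cs^2(K+w_n)\qquad(0\le s\le H+h).
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
W\big(\mu_{(n+1)},(S_{H+h})_\#\rho_n^-\big)\le C\Delta^2(K+w_n)+C\eps_n.
\end{equation}
For $h=0$ the two measures coincide.
For $h>0$ we use a known stability argument for optimal maps \cite{Gig11,MBNW24}.
Since $Lh\le\frac12$, we have $S_h=\nabla u$ with $\frac12I\le\nabla^2u\le\frac32I$. With $u^*$ the convex conjugate,
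\[
\tfrac13|y-S_h(x)|^2\le u(x)+u^*(y)-\langle x,y\rangle\le|y-S_h(x)|^2.
\]
The optimal coupling $(Y^-,Y)$ minimizes the expectation of the middle expression among all couplings. Therefore, by \eqref{eq:local},
\[
\|Y-S_h(Y^-)\|_{L^2}\le\sqrt3\,W\big(\hat\rho_n,(S_h)_\#\hat\rho_n^-\big)\le Ch^2(K+w_n)+Ch\eps_n/\Delta.
\]
Since $Y+\frac Hh(Y-Y^-)-S_{H+h}(Y^-)=\frac{H+h}h(Y-S_h(Y^-))$ and $S_{H+h}$ is $\frac32$-Lipschitz, \eqref{eq:claim} follows.
Finally, $W(\nu^n_\Delta,\mu_{t_{n+1}})\le e^{2L\Delta}w_n$.
Combining this with \eqref{eq:local} and \eqref{eq:claim} gives $w_{n+1}\le(1+C\Delta)w_n+C(K\Delta^2+\eps_n)$, which implies \eqref{eq:bound}.
\end{proof}

\begin{rmk}
With $\phi=0$ and $H_R=h=0$, the scheme and the $O(H)$ conclusion are those of the main theorem of \cite{KNKLC}.
The $C^1$ and acceleration hypotheses made there on the solution are replaced by Lipschitz dependence of $F$ on $t$, which is automatic for autonomous fields.
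The substantial extension is case (a), where $C$ is independent of $\phi$ and $d$.
For the diffusion \eqref{eq:sde}, its only requirement on $\mu_0\in\cP_2$ is finite Fisher information.
The iterates $\mu_{(n)}$ may be singular and may have infinite energy, so the loss of regularity found in \cite{XL24,XL25} does no harm.
\end{rmk}

\subsection{Long Times and Rough Initial Data}

\begin{cor}\label{cor:main}
Suppose that the parameters satisfy the conditions of case (a), that $\mu_{(0)}=\mu_0$, and that $\eps_n=0$ for all $n$.
\begin{enumerate}
\item[(i)] If $F=0$ and $\xi\in\partial\phi(\mu_0)$, then
\[
W(\rho_n,\mu_{t_n+\tau})\le\tau\|\xi\|_{\mu_0}\qquad\text{for all }n\ge0,
\]
and equality can occur.
\item[(ii)] For arbitrary $\mu_0\in\cP_2$, the error $\max_{t_n\le T}W(\mu_{(n)},\mu_{t_n})$ tends to $0$ as $\Delta\to0$. If $\phi=\kappa\Ent$, it is $O(\sqrt\Delta)$.
\end{enumerate}
\end{cor}

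\begin{proof}
(i) With $L=0$, Proposition \ref{prop:step} says that $\Phi_n$ is nonincreasing.
By Lemma \ref{lem:sol}(iv), $\Phi_0=A_0\le\frac12\tau^2\|\xi\|_{\mu_0}^2$.
For equality, take $d=1$, $\phi(\nu)=\int\max(x,0)\,d\nu$, $\mu_0=\delta_\tau$, $\xi=1$, $H=\tau$, and $h>0$.
Then $\rho_1=\delta_{-\tau}$, while $\mu_t=\delta_0$ for $t\ge\tau$.

(ii) Let $\bv\in\cF(0,\sigma)$.
Apply Theorem \ref{thm:main} to the solution starting from $\sigma$, and compare that solution with $\mu$ using Lemma \ref{lem:sol}(ii).
The error is at most
\[
C\big(W(\mu_0,\sigma)+\Delta(m(\sigma)+\|\bv\|_\sigma)\big).
\]
The measures $\sigma=\mu_t$ with $t$ regular are admissible and approach $\mu_0$ as $t\to0$, which proves convergence.
For the entropy, take $\sigma=\mu_0*\mathcal N(0,\Delta I)$.
Then $W(\mu_0,\sigma)\le\sqrt{d\Delta}$ and $\|\nabla\log\sigma\|_\sigma\le\sqrt{d/\Delta}$.
\end{proof}

\subsection{Sharpness of the Step-Size Condition}

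The example below prescribes the gradients along the iterates and then interpolates them by a convex function, a standard device in the worst-case analysis of optimization methods \cite{THG17}.

\begin{thm}\label{thm:sharp}
Let $0\le h\le\tau$ with $\tau>0$, and suppose $c:=H/\tau>1$. Let $1<r<\sqrt c$ and $n\ge1$.
There is a smooth convex function $U$ on $\R^n$, with Lipschitz gradient and $|\nabla U(0)|=1$, such that for $F=0$, $\phi(\nu)=\int U\,d\nu$, $\mu_{(0)}=\mu_0=\delta_0$, and exact snapshots,
\[
W(\mu_{(n)},\mu_{t_n})\ge Hr^{n-1}-t_n.
\]
\end{thm}

Here (A1)--(A3) hold with $L=0$, and $K=2$.
If $c$ is fixed and $\Delta=1/n$, the lower bound at time $t_n=1$ tends to infinity.
So no bound on the error in terms of $L$, $T$, and $K$ holds at any ratio $c>1$.

\begin{proof}
Let $p=r^2/c\in(0,1)$, and let $\mathbf e_0,\dots,\mathbf e_{n-1}$ be an orthonormal basis.
Define $u_0=\mathbf e_0$ and $u_{j+1}=-pu_j+r^j\sqrt{r^2-p^2}\,\mathbf e_{j+1}$. Then
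\[
\langle u_i,u_j\rangle=(-p)^{|i-j|}\,r^{2\min(i,j)}\le|u_j|^2\qquad(0\le i,j<n).
\]
Set $x_0=0$, $y_j=x_j-\tau u_j$, and $x_{j+1}=y_j-Hu_j$.
Since $y_j-y_{j+1}=\tau(cu_j+u_{j+1})$ and $cp=r^2$,
\[
\langle u_i,y_j-y_{j+1}\rangle=
\begin{cases}0,&j<i,\\ \tau(c-p)(-p)^{j-i}r^{2i},&j\ge i.\end{cases}
\]
The partial sums of $\sum_{k\ge0}(-p)^k$ are at least $1-p$. So, with $b=\tau(c-p)(1-p)>0$,
\begin{equation}\label{eq:orth}
\langle u_i,y_j-y_i\rangle=0\quad(j\le i),\qquad\langle u_i,y_j-y_i\rangle\le-b\quad(j>i).
\end{equation}
Define $\ell_i(x)=\langle u_i,x-y_i\rangle-ib/n$.
For $x=y_j+su_j$ with $0\le s\le\tau$, and for $i\ne j$,
\[
\ell_j(x)-\ell_i(x)=s\big(|u_j|^2-\langle u_i,u_j\rangle\big)-\langle u_i,y_j-y_i\rangle+\frac{(i-j)b}n\ge\frac bn.
\]
Thus $\max_i\ell_i=\ell_j$ near the segment $[x_j,y_j]$.
Let $U$ be the convolution of $\max_i\ell_i$ with a mollifier of sufficiently small support.
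Then $U$ is smooth and convex, $\nabla U$ is Lipschitz, and $\nabla U=u_j$ on $[x_j,y_j]$.

The flow carries $x_j$ to $y_j$ in time $\tau$ with constant velocity $-u_j$.
So both \eqref{eq:exact} and \eqref{eq:fd} give $\mu_{(j)}=\delta_{x_j}$ for $j\le n$.
By \eqref{eq:orth}, $\langle u_{n-1},x_n-y_0\rangle=-H|u_{n-1}|^2$, and hence $|x_n-y_0|\ge Hr^{n-1}$.
The true solution passes through $y_0$ at time $\tau$ and has speed at most $1$, which completes the proof.
\end{proof}

\section{Euler-type Method for Systems of Interacting Diffusions}\label{sec:particles}

We now take $\phi=\kappa\Ent$ as in Example \ref{ex:mckean}.
The simulator acts on $N$ particles with empirical measure $\mu^N$.
It is the Euler--Maruyama scheme with micro-scale step $h_0$,
\[
x_i\longmapsto x_i+h_0F(t,\mu^N)(x_i)+\sqrt{2\kappa h_0}\,Z_i,
\]
where the $Z_i$ are fresh independent standard Gaussian vectors.
Let $H_R$ and $h>0$ be multiples of $h_0$. Starting from the empirical measure $\mu_{(n)}^N$ at time $t_n$:
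\begin{enumerate}
\item Simulate for a time $H_R$, and record the positions $y_1^-,\dots,y_N^-$.
\item Simulate for a further time $h$, and record the positions $y_1,\dots,y_N$.
\item Find a permutation $\pi$ minimizing $\sum_i|y_{\pi(i)}-y_i^-|^2$, breaking ties by a fixed rule.
\item Let $\mu_{(n+1)}^N$ be the empirical measure of the points $y_{\pi(i)}+\frac Hh(y_{\pi(i)}-y_i^-)$.
\end{enumerate}
By Birkhoff's theorem, $\pi$ gives an optimal coupling.
The algorithm is therefore \eqref{eq:fd}, with $\hat\rho_n^-$ and $\hat\rho_n$ the empirical measures from Steps 1 and 2.

Fix $0<\beta<\frac16$ with $\beta\le\frac1{d+2}$.
In this section, $C$ may also depend on $d$, $\beta$, $\kappa$, and $|F(0,\delta_0)(0)|$.

\begin{thm}\label{thm:particles}
Assume (A1), let $\mu_0\in\cP_2$ have finite Fisher information, and let $\mu_t$ be the law of the solution of \eqref{eq:sde}.
Set $K=m(\mu_0)+\|F(0,\mu_0)-\kappa\nabla\log\mu_0\|_{\mu_0}$.
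Suppose that the parameters satisfy the conditions of Theorem \ref{thm:main}(a) and that
\[
\lambda:=\frac{N^{-\beta}+\Delta\sqrt{h_0}}h\le1.
\]
Then, for initial particles independent of the simulation noise,
\[
\E\max_{t_n\le T}W(\mu^N_{(n)},\mu_{t_n})\le C\Big(\E\,W(\mu_{(0)}^N,\mu_0)+K(\Delta+\lambda)\Big).
\]
\end{thm}

For example, take $h=\Delta/6$, $H_R=\Delta/3$, and $H=\Delta/2$.
This skips half of the micro-scale steps, and the error beyond the initial sampling error is $O(\Delta+\sqrt{h_0}+N^{-\beta}/\Delta)$.

The matching makes the particles dependent, and Theorem \ref{thm:main} controls only their second moment.
We therefore need a sampling estimate for arbitrary starting positions that involves no higher moments.

\begin{lem}\label{lem:sample}
Start a cycle at time $t_n\le T$ from deterministic positions $a_1,\dots,a_N$, and let $m=m(\mu_{(n)}^N)$. Then
\[
\E\,W(\hat\rho_n^-,\rho_n^-)+\E\,W(\hat\rho_n,\rho_n)\le Cm\big(N^{-\beta}+\Delta\sqrt{h_0}\big).
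\]
\end{lem}

\begin{proof}
Write $\nu_s=\nu_s^n$ and $b_s=F(t_n+s,\nu_s)$ for $0\le s\le\tau$.
Comparison with $F(0,\delta_0)$ in (A1) gives $\|F(t,\nu)\|_\nu\le Cm(\nu)$ for $t\le T+1$.
Hence $m(\nu_s)\le Cm$ and $|b_s(x)|\le Cm+L|x|$.
Let $\bar X^i$ be independent solutions of
\[
d\bar X_s^i=b_s(\bar X_s^i)\,ds+\sqrt{2\kappa}\,dB_s^i,\qquad\bar X_0^i=a_i.
\]
The average of their laws is $\nu_s$.
Gr\"onwall's inequality gives $\|\bar X_s^i\|_{L^6}\le C(m+|a_i|)$.
Comparison with the noiseless equation gives $\E|\bar X_s^i-\E\bar X_s^i|^2\le C$.

Let $\bar\nu_s$ be the empirical measure of the $\bar X_s^i$, and set $\alpha=2\beta/(1-2\beta)$, so that $\alpha<\frac12$ and $\alpha\le\frac2d$.
Suppose $M$ independent random vectors have empirical measure $\hat\sigma$ and average law $\sigma$. Then
\begin{equation}\label{eq:FG}
\E\,W(\hat\sigma,\sigma)^2\le C\Big(\int|x|^6\,d\sigma\Big)^{1/3}M^{-\alpha}.
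\end{equation}
For identically distributed vectors, this is \cite[Theorem 1]{FG15} with $p=2$ and $q=6$.
The proof there uses the sample only through the bound $\E|\hat\sigma(A)-\sigma(A)|\le\min\{2\sigma(A),\sqrt{\sigma(A)/M}\}$ for Borel sets $A$.
That bound holds for all independent vectors, and so does \eqref{eq:FG}.

Split the indices into $I_0=\{i:|a_i|\le m\}$ and $I_k=\{i:2^{k-1}m<|a_i|\le2^km\}$ for $k\ge1$.
Then $N_k:=|I_k|\le4^{1-k}N$.
For a nonempty group $I_k$, the expected squared distance between its empirical measure and its average law is at most $C4^km^2N_k^{-\alpha}$, by \eqref{eq:FG}.
It is also at most $C$, as we see by transporting each $\delta_{\bar X_s^i}$ to $\Law\bar X_s^i$.
By joint convexity of $W^2$,
\begin{equation}\label{eq:indep}
\E\,W(\bar\nu_s,\nu_s)^2\le Cm^2\sum_{k\ge0}\min\{4^{-k},4^{k\alpha}N^{-\alpha}\}\le Cm^2N^{-\alpha/(1+\alpha)}=Cm^2N^{-2\beta}.
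\end{equation}

We finish with a synchronous coupling \cite{Szn91}.
Let $X_s^i$ be the continuous-time Euler--Maruyama system driven by the same $B^i$, with empirical measure $\hat\nu_s$.
Use the norm $\|X\|^2=\frac1N\sum_i\E|X^i|^2$, and let $z(s)=\sup_{r\le s}\|X_r-\bar X_r\|$.
If $\underline s$ is the last grid time not exceeding $s$, then $\|X_{\underline s}-\bar X_s\|\le z(s)+Cm\sqrt{h_0}$.
The difference of the drifts at time $s$ is
\[
\big(F(t_n+\underline s,\hat\nu_{\underline s})-b_s\big)(X_{\underline s}^i)+\big(b_s(X_{\underline s}^i)-b_s(\bar X_s^i)\big).
\]
By (A1), its root mean square over $i$ is at most
\[
Lh_0\,m(\hat\nu_{\underline s})+LW(\hat\nu_{\underline s},\nu_s)+L\Big(\frac1N\sum_i|X^i_{\underline s}-\bar X^i_s|^2\Big)^{1/2}.
\]
Use $m(\hat\nu_{\underline s})\le Cm+W(\hat\nu_{\underline s},\nu_s)$, the triangle inequality through $\bar\nu_s$, and \eqref{eq:indep}. This gives
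\[
z(s)\le C\int_0^s\big(z(r)+m\sqrt{h_0}+mN^{-\beta}\big)\,dr.
\]
Hence $z(\tau)\le Cm\Delta(\sqrt{h_0}+N^{-\beta})$. Together with \eqref{eq:indep}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:particles}]
Let $M_n=\max_{k\le n}W(\mu_{(k)}^N,\mu_{t_k})$.
By \eqref{eq:true}, $m(\mu_{(k)}^N)\le CK+M_k$.
Applying Lemma \ref{lem:sample} conditionally on the past gives $\E\eps_k\le C\lambda\Delta(K+\E M_k)$.
Theorem \ref{thm:main} holds for each realization, so
\[
\E M_n\le C\Big(\E M_0+K\Delta+\lambda\Delta\sum_{k<n}(K+\E M_k)\Big).
\]
Since $\lambda\le1$, the discrete Gr\"onwall inequality finishes the proof.
\end{proof}

\begin{rmk}
These results have definite limits.
For $\phi\ne0$ they guarantee that half of the simulated time can be skipped, and Theorem \ref{thm:sharp} shows that no more is possible uniformly over our class.
Its examples depend on the step size and have growing dimension.
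They do not rule out longer steps for a particular model, such as those used in two of the experiments of \cite{KNKLC}.
We have treated a single finite difference, not the averaged centered differences used in those experiments.
Finally, we do not claim that the exponent $\beta$ is optimal.
\end{rmk}

\end{document}
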